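# SieveFormer: Subquadratic Softmax Attention with Additive Relative Position Encodings and Fast Masks, under Logarithmic Norm Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing ways of adding relative position encoding to efficient Transformers replace the softmax, restrict the encoding, or need logits of size $o(\log L)$ on sequences of length $L$. We show that softmax attention with additive relative position encoding, including the forms used by Shaw et al., Transformer-XL, T5 and DeBERTa with arbitrary tables, can be approximated in $O(dL^{2-\delta})$ expected operations on real numbers, for every head dimension $d$. We assume that the norms of the two vectors in each inner product multiply to at most $\beta\ln L$, for an arbitrary constant $\beta\ge1$. Then $\delta=\Omega(1/(\beta\log^3 2\beta))$, and with high probability every unnormalized attention weight has relative error at most $L^{-\delta}$.

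The proof rests on a decomposition. Under the same norm bound and for any fixed $\alpha>0$, the softmax kernel matrix is entrywise close, in relative error, to a matrix of rank at most $L^\alpha$ plus a matrix with $L^{2-\Omega(1)}$ nonzero entries. Neither bound depends on $d$. The decomposition also handles every nonnegative mask with fast entry access and fast matrix-vector multiplication. For $d\le L^{\delta/2}$, the method gives autoregressive attention in sublinear amortized time per token.

## 1 Introduction

Attention (Vaswani et al., 2017) takes time quadratic in the sequence length. Two common remedies are to hash queries and keys so that the large weights are found quickly (Kitaev et al., 2020), and to factor the kernel through a feature map (Choromanski et al., 2021).

P. Chen (2021) observed that relative position encoding conflicts with both. A term that depends on the offset $i-j$ destroys the low rank of the kernel. It also moves the large weights to pairs that hashing on content does not find. His PermuteFormer avoids the conflict by designing a new encoding for a feature-map kernel. This leaves the original question: can softmax attention be computed in subquadratic time with the encodings that cause the conflict?

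The fast Fourier transform (FFT) gives an answer whenever the kernel has an accurate low-rank approximation (Luo et al., 2021; Choromanski et al., 2022; Alman and Song, 2025). For softmax, this covers small logits. However, if all logits are $o(\log L)$, every weight in an unmasked row is $L^{-1+o(1)}$, so a query cannot select a token by its content. Selection starts at logits $\beta\ln L$, where low rank fails. For example, equal queries and keys along orthogonal directions give a kernel matrix with $L^\beta$ on the diagonal and $1$ elsewhere. For $\beta>1$ and large $L$, every approximation with relative error $1/2$ is diagonally dominant and has full rank.

In this paper we treat every constant $\beta$. Our algorithm, SieveFormer, uses hashing to find the pairs on which a random sketch *misestimates* the inner product, whether their weights are large or small. On all other pairs, a feature map reproduces the softmax kernel with small relative error. Since even the smallest entries are accurate, the approximation survives any positional reweighting.

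**Contributions.** All results assume the norm bound $\beta\ln L$ and count operations on real numbers.

- We give a subquadratic randomized algorithm for softmax attention with arbitrary additive relative position tables, with cost linear in the head dimension (Theorem 1). Its weights are nonnegative and its rows sum to one.
- We construct a sparse plus low-rank approximation of the softmax kernel with entrywise relative error and dimension-free size. It extends fast masked attention from low-rank kernels to softmax (Theorem 2).
- For $d\le L$ and fixed $\eta\in(0,1/4)$, we locate all attention weights above $L^{\eta-1}$ in $O(dL^{2-\Omega(1)})$ expected operations. This reduces the output error to $L^{2\eta-1/2}$, relative to the size of the values (Theorem 3).
- For unidirectional models with $d\le L^{\delta/2}$, one random initialization works for all inputs with high probability, and tokens can be processed as they are generated (Theorem 4).

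The results are asymptotic, our $\delta$ is small, and we report no experiments.

## 2 Related Work

**Efficient Transformers.** Scatterbrain (B. Chen et al., 2021) combines random features with exact corrections at pairs selected by hashing. We use the same overall form. Its hashing targets large entries, whereas we need relative accuracy on all entries. Hashing also underlies guarantees for kernel sums (Charikar et al., 2020), attention in spectral norm (Zandieh et al., 2023; Han et al., 2024), and kernel matrix-vector products under a sparsity assumption (Indyk et al., 2025). Such guarantees do not carry over to a general mask, which may keep only the entries they neglect.

Alman and Song (2023) obtain almost linear time for $d=O(\log L)$ and entries $o(\sqrt{\log L})$. With their scaling, this corresponds to a norm bound of $o(\log L)$. Their hardness result and that of Haverbeck et al. (2026) reduce from approximate closest pair, which is as hard as Orthogonal Vectors (Rubinstein, 2018). These reductions indicate that the saving in the exponent must vanish as $\beta$ grows, even without position encoding. Gupta et al. (2025) treat large logits in constant dimension, without position encoding.

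**Relative Position Encoding.** Shaw et al. (2018), Dai et al. (2019), Raffel et al. (2020) and He et al. (2021) add offset-dependent terms to the logits. Their tables are clipped, bucketed or sinusoidal. We need no such structure. P. Chen (2021), Su et al. (2021), Liutkus et al. (2021) and Qin et al. (2023) instead design encodings that factor into a query part and a key part.

The closest results are the following. Luo et al. (2021) combine a feature-map kernel with a Toeplitz bias through the FFT. Choromanski et al. (2022) extend this to all masks with fast matrix-vector multiplication, and we use their identity. Alman and Song (2025) handle softmax with sparse offset-dependent matrices between queries and keys, for $d=O(\log L)$ and entries $o(\sqrt{\log L})$. In that range their algorithm is faster and more accurate than ours, and it covers multiplicative encodings that we do not.

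**Concurrent Work.** Kim et al. (2026) apply non-uniform FFTs to feature-map attention. Wolfson and Wagner (2026) approximate the ALiBi bias by hashing positions. Alman and Vassilevska Williams (2026) compute prescribed entries of a thin matrix product in subquadratic time. We also need prescribed entries of a low-rank matrix, but we design that matrix so that each entry is cheap. No fast matrix multiplication is used.

## 3 Methods

We first define the problem. We then list three properties of a randomized approximation, construct one that has them, and derive the algorithms. We discuss a single head throughout.

The numbers $\alpha,\beta,\eta$ are constants, and $L$ is sufficiently large in terms of them. Constants in $O(\cdot)$ may depend on them but never on $d$. Constants in the explicit lower bounds on $\delta$ are absolute. Real arithmetic, comparisons, elementary functions and drawing a random number have unit cost. We do not analyze floating-point rounding.

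### 3.1 Softmax Attention with Relative Position Encoding

Token $i$ carries vectors $\mathbf q_i,\mathbf q'_i,\mathbf k_i,\mathbf k'_i,\mathbf v_i\in\mathbb R^d$. Offset $t$ carries vectors $\mathbf a_t,\mathbf b_t,\mathbf e_t\in\mathbb R^d$ and a number $c_t\ge0$. Define

$$W_{ij}=c_{i-j}\exp\!\big(\mathbf q_i^\top\mathbf k_j+{\mathbf q'_i}^{\top}\mathbf a_{i-j}+{\mathbf k'_j}^{\top}\mathbf b_{i-j}\big),\tag{1}$$

$$A_{ij}=\frac{W_{ij}}{\sum_lW_{il}},\qquad \mathbf x_i^{\rm out}=\sum_jA_{ij}(\mathbf v_j+\mathbf e_{i-j}).\tag{2}$$

We assume that $W$ has no zero row.

Shaw et al. use the tables $\mathbf a$ and $\mathbf e$, Transformer-XL uses $\mathbf a$, T5 uses $c$, and DeBERTa uses $\mathbf a$ and $\mathbf b$. Causal masks and exponential decays are choices of $c$. Position-dependent permutations or rotations applied before the softmax can be absorbed into $\mathbf q_i$ and $\mathbf k_j$ without changing their norms.

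Put $B=\beta\ln L$. The input is **$\beta$-bounded** if each of

$$\max\|\mathbf q_i\|\max\|\mathbf k_j\|,\qquad \max\|\mathbf q'_i\|\max\|\mathbf a_t\|,\qquad \max\|\mathbf k'_j\|\max\|\mathbf b_t\|$$

is at most $B$, in the Euclidean norm. There is no restriction on the sizes of the $c_t$.

An output has **entrywise error $\varepsilon$** if it equals Equation 2 for some weights $\widetilde W$ with $|\widetilde W_{ij}-W_{ij}|\le\varepsilon W_{ij}$ for all $i,j$. For $\varepsilon<1$, these weights are nonnegative and vanish exactly where $W$ does. Each row of $A$ then changes by at most $2\varepsilon/(1-\varepsilon)$ in $\ell_1$ norm.

**Theorem 1.** *For every $\beta\ge1$ there are $\delta=\Omega(1/(\beta\log^32\beta))$ and a randomized algorithm with the following guarantee. On every $\beta$-bounded input, in every dimension $d$, it uses $O(dL^{2-\delta})$ operations in expectation, and its output has entrywise error $L^{-\delta}$ with probability at least $1-1/L$.*

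We may work with unit vectors. If all $\|\mathbf q_i\|\le Q$ and all $\|\mathbf k_j\|\le B/Q$, replace $\mathbf q$ and $\mathbf k$ by

$$\mathbf x=\Big(\mathbf q/Q,\ \sqrt{1-\|\mathbf q/Q\|^2},\ 0\Big),\qquad \mathbf y=\Big(Q\mathbf k/B,\ 0,\ \sqrt{1-\|Q\mathbf k/B\|^2}\Big).$$

Then $\mathbf q^\top\mathbf k=B\mathbf x^\top\mathbf y$. Do the same for the other two inner products and keep the original names. With $K(\mathbf x,\mathbf y)=\exp(B\mathbf x^\top\mathbf y)$, Equation 1 becomes

$$W_{ij}=c_{i-j}\,K(\mathbf q_i,\mathbf k_j)\,K(\mathbf q'_i,\mathbf a_{i-j})\,K(\mathbf k'_j,\mathbf b_{i-j}).\tag{3}$$

### 3.2 Sieves for the Softmax Kernel

A **sieve** is a random object, drawn independently of the input. It consists of two feature maps $\boldsymbol\phi,\boldsymbol\psi$ from the unit sphere to $\mathbb R^m$ and a list of pairs $(f,f')$ of hash functions with values in $\{1,\dots,L\}$. Write

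$$\widehat K(\mathbf x,\mathbf y)=\boldsymbol\phi(\mathbf x)^\top\boldsymbol\psi(\mathbf y).$$

Let $C(\mathbf x,\mathbf y)$ be the number of listed pairs with $f(\mathbf x)=f'(\mathbf y)$. We say that $(\mathbf x,\mathbf y)$ **collides** if this number is positive.

The sieve has **size $L^\alpha$** if $m$ and the length of the list are at most $L^\alpha$, and if drawing the sieve and processing one vector each take $O(dL^\alpha)$ operations. Processing a vector produces its features, its hash values and an auxiliary record.

We require three properties for every fixed pair of unit vectors. First, the features should fail only where the hashing reports a collision.

**Property 1 (Accurate).** *The probability that $(\mathbf x,\mathbf y)$ does not collide and yet $|\widehat K-K|>L^{-\delta}K/10$ is at most $\exp(-L^\delta)$.*

Second, there should be few collisions to correct.

**Property 2 (Rare).** *$\mathbb E\,C(\mathbf x,\mathbf y)\le L^{-3\tau}$.*

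Third, correcting an entry requires subtracting $\widehat K$. Computing it as an inner product of length $m$ would cancel the saving from Property 2.

**Property 3 (Cheap).** *For every outcome of the sieve, $\widehat K(\mathbf x,\mathbf y)$ can be computed from the two records in $O(L^\tau)$ operations.*

**Proposition 1.** *For all $\alpha\in(0,1]$ and $\beta\ge1$ there are $\delta\le\tau\le\alpha/100$, with*

$$\delta=\Omega\!\left(\frac{\alpha^2}{\beta\log^3(e\beta/\alpha)}\right),$$

*such that in every dimension there is a sieve of size $L^\alpha$ with Properties 1–3.*

We give the construction next and the proof in Appendix A.

### 3.3 SieveFormer

Fix the constants

$$\omega=\ln\frac{e\beta}{\alpha},\quad \kappa=\frac{\alpha}{80\omega},\quad J=\Big\lceil\log_2\frac{32\beta}{\kappa}\Big\rceil,\quad p=112J2^J,\quad \tau=\frac{\alpha}{4p},\quad \delta=\frac{\kappa}{2p},\tag{4}$$

and the parameters

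$$s=\lfloor16\tau\ln L\rfloor,\quad n=\lceil2\delta\ln L\rceil,\quad R=\frac{np}{4B},\quad \lambda=L^\delta,\quad N=\big\lceil4\lambda(12/R)^{2n}\big\rceil.\tag{5}$$

A **sign bit** is a function $\sigma(\mathbf x)=\operatorname{sign}(\mathbf g^\top\mathbf x)$, where $\mathbf g$ is a standard Gaussian vector and $\operatorname{sign}(0)=1$. For a pair $(\mathbf x,\mathbf y)$, put $z_\sigma=\sigma(\mathbf x)\sigma(\mathbf y)$. The random hyperplane identity (see Charikar, 2002) states that

$$u:=\mathbb Ez_\sigma=\tfrac2\pi\arcsin(\mathbf x^\top\mathbf y).$$

Hence

$$K(\mathbf x,\mathbf y)=G(u)^p,\qquad G(u)=\exp\!\Big(\frac Bp\sin\frac{\pi u}2\Big).$$

**Coarse estimates.** For each level $\ell=1,\dots,J$, draw $4^\ell s$ independent sign bits. Let $h_\ell$ be the mean of their $z_\sigma$, and put $h_0=0$. Call the pair **regular** if $|h_\ell-u|\le2^{-\ell}$ at every level.

**Selectors.** Let $V_\ell$ be the grid of spacing $2/(4^\ell s)$ in $[-1,1]$ on which $h_\ell$ lies, and let $V_0=\{0\}$. For $\xi'\in V_{\ell-1}$, define the window

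$$V_\ell(\xi')=\{\xi\in V_\ell:|\xi-\xi'|\le3\cdot2^{-\ell}\}.$$

For $\xi$ in this window, let $\Lambda_{\ell,\xi',\xi}$ be the Lagrange polynomial that equals $1$ at $\xi$ and $0$ on the rest of the window. Set $I_{0,0}=1$ and

$$I_{\ell,\xi}=\sum_{\xi':\ \xi\in V_\ell(\xi')}I_{\ell-1,\xi'}\,\Lambda_{\ell,\xi',\xi}(h_\ell).\tag{6}$$

On a regular pair, $I_{J,\xi}$ indicates whether $h_J=\xi$. This recursion of sampling and interpolation follows the probabilistic polynomials of Alman and Williams (2015). They later used such polynomials for sparse plus low-rank decompositions (Alman and Williams, 2017).

**Features.** Let $\sum_{\nu=0}^n\gamma_\nu(\xi)u^\nu$ be the degree-$n$ Taylor polynomial of $G$ at $\xi$, expanded in powers of $u$. Draw $Nn$ further independent sign bits, with products $z_{r,1},\dots,z_{r,n}$ for $r=1,\dots,N$. In the manner of random Maclaurin features (Kar and Karnick, 2012), estimate $u^\nu$ by

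$$U_\nu=\frac1N\sum_{r=1}^Nz_{r,1}\cdots z_{r,\nu},\qquad U_0=1.$$

Define

$$\widehat K=\sum_{\xi\in V_J}I_{J,\xi}\Big(\sum_{\nu=0}^n\gamma_\nu(\xi)U_\nu\Big)^p.\tag{7}$$

Approximating the $p$-th root of $K$ keeps $N$ small, which is the reason Property 3 holds.

Using $z_\sigma^2=1$, expand Equation 7 as $\sum_Ew_E\prod_{\sigma\in E}z_\sigma$. The coefficients do not depend on the pair. The features are

$$\phi_E(\mathbf x)=w_E\prod_{\sigma\in E}\sigma(\mathbf x),\qquad \psi_E(\mathbf y)=\prod_{\sigma\in E}\sigma(\mathbf y).$$

The record of a vector lists its values under all the sign bits drawn so far.

**Hash functions.** Fix a level $\ell$ and a sign $\varsigma\in\{\pm1\}$. A **test** is a pair of functions, chosen in one of two equally likely ways:

- $(\sigma,\varsigma\sigma)$, where $\sigma$ is chosen uniformly from the bits of level $\ell$;
- $(\sigma,-\varsigma\sigma)$, where $\sigma$ is a fresh sign bit.

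Given the level bits, the two sides of a test agree on $(\mathbf x,\mathbf y)$ with probability

$$\frac{1+\Delta}2,\qquad \Delta=\frac{\varsigma(h_\ell-u)}2.\tag{8}$$

Thus a test responds to the error of the estimate $h_\ell$.

As in locality-sensitive hashing (Indyk and Motwani, 1998), a hash pair concatenates $r_\ell=2^\ell s$ independent tests. Put $\theta_\ell=2^{-\ell-1}$. For each $(\ell,\varsigma)$, draw

$$T_\ell=\big\lceil\lambda\,(2/(1+\theta_\ell))^{r_\ell}\big\rceil$$

hash pairs, independently given the level bits.

### 3.4 Computational Cost

We first apply a sieve to one kernel matrix.

**Theorem 2.** *Let $\alpha,\beta,\delta$ be as in Proposition 1. Suppose $\max\|\mathbf q_i\|\max\|\mathbf k_j\|\le\beta\ln L$, and let $K_{ij}=\exp(\mathbf q_i^\top\mathbf k_j)$. In $O(d(L^{1+\alpha}+L^{2-\delta}))$ expected operations, one can compute $\Phi,\Psi\in\mathbb R^{L\times m}$ with $m\le L^\alpha$, and a matrix $S$ with at most $L^{2-\delta}$ nonzero entries in expectation, such that with probability at least $1-1/L$,*

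$$\big|(\Phi\Psi^\top+S)_{ij}-K_{ij}\big|\le L^{-\delta}K_{ij}\quad\text{for all }i,j.$$

*On this event, the following holds for every nonnegative mask $M$ with no zero row. Suppose an entry of $M$ is available in constant time, and a product $M\mathbf v$ in time $T\ge L$. Then attention with weights $M_{ij}K_{ij}$ and values $\mathbf v_j$ can be computed with entrywise error $L^{-\delta}$ in $O(d(L^\alpha T+\operatorname{nnz}S))$ further operations.*

If $T=L^{2-\Omega(1)}$, a small enough $\alpha$ makes the total cost $O(dL^{2-\Omega(1)})$.

*Proof.* Pass to unit vectors, process them, and let the rows of $\Phi$ and $\Psi$ be their features. For each hash pair $(f,f')$, put the keys in buckets according to $f'$ and look up each query according to $f$. By Property 2, this reports at most $L^{2-3\tau}$ pairs in expectation, counted with multiplicity.

At each colliding pair, set $S_{ij}=K_{ij}-\widehat K_{ij}$. This costs $O(d+L^\tau)$ by Property 3. Set $S_{ij}=0$ elsewhere. Colliding entries are now exact. By Property 1, all other entries are accurate except with probability $L^2\exp(-L^\delta)$.

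For the mask, let $\circ$ denote the entrywise product, and let $\Phi_r,\Psi_r$ be the columns of $\Phi,\Psi$. Then

$$\big(M\circ(\Phi\Psi^\top+S)\big)\mathbf v=\sum_{r=1}^m\Phi_r\circ M(\Psi_r\circ\mathbf v)+(M\circ S)\mathbf v.$$

Apply this to each coordinate of the values and to the all-ones vector, and divide. ∎

*Proof of Theorem 1.* Draw a sieve with $\alpha=1/20$ and process all vectors in Equation 3. Call $(i,j)$ **exceptional** if any of

$$(\mathbf q_i,\mathbf k_j),\qquad(\mathbf q'_i,\mathbf a_{i-j}),\qquad(\mathbf k'_j,\mathbf b_{i-j})$$

collides. Any two of $i$, $j$ and $i-j$ determine the third, so each collision gives at most one exceptional pair. Three bucket searches therefore list all exceptional pairs, with $O(L^{2-3\tau})$ reports in expectation. Remove duplicates by sorting.

Let $\widehat W$ be Equation 3 with $\widehat K$ in place of $K$. Let $\widetilde W$ equal $W$ on exceptional pairs and $\widehat W$ elsewhere. By Property 1, except with probability $3L^2\exp(-L^\delta)$, every factor of every nonexceptional pair has relative error at most $L^{-\delta}/10$. Then $\widetilde W$ has relative error at most $L^{-\delta}$ everywhere.

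Multiplying out the three inner products writes $\widehat W_{ij}$ as a sum of $m^3$ terms:

$$\widehat W_{ij}=\sum_{r,r',r''}\big[\phi_r(\mathbf q_i)\phi_{r'}(\mathbf q'_i)\big]\big[\psi_r(\mathbf k_j)\phi_{r''}(\mathbf k'_j)\big]\big[c_{i-j}\psi_{r'}(\mathbf a_{i-j})\psi_{r''}(\mathbf b_{i-j})\big].\tag{9}$$

The three brackets depend only on $i$, $j$ and $i-j$, respectively. Summing one term over $j$, for all $i$, is therefore one convolution. This remains true after multiplying by a coordinate of $\mathbf v_j$ or $\mathbf e_{i-j}$. The FFT gives all numerators and denominators of Equation 2 for $\widehat W$ in $O(dL^{1+3\alpha}\log L)$ operations.

Finally, add the contribution of $W_{ij}-\widehat W_{ij}$ at each exceptional pair, at cost $O(d+L^\tau)$, and divide. The expected total is $O(dL^{2-\delta})$. ∎

### 3.5 Two-Dimensional Case

Suppose the positions fill a rectangular grid with a fixed number of axes, and the tables are indexed by vector offsets. There are $O(L)$ offsets. Any two of $i,j,i-j$ still determine the third, and convolution still takes $O(L\log L)$ operations. Theorem 1 and its proof therefore apply to images and videos. The tables need not separate across axes.

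## 4 Consequences

### 4.1 Locating the Major Attention Weights

We can now find the large weights wherever the encoding places them.

**Theorem 3.** *Fix $\beta\ge1$ and $\eta\in(0,1/4)$. There is $\delta=\Omega(\eta^2/(\beta\log^3(\beta/\eta)))$ such that, on every $\beta$-bounded input with $d\le L$, the following can be computed in $O(dL^{2-\delta})$ expected operations, with success probability at least $1-1/L$:*

1. *sets $H_i$ of size $O(L^{1-\eta}\log L)$ that contain every $j$ with $A_{ij}\ge L^{\eta-1}$;*
2. *every coordinate of every $\mathbf x_i^{\rm out}$, with error at most $L^{2\eta-1/2}V$, where $V=\max_{i,j}\|\mathbf v_j+\mathbf e_{i-j}\|_\infty$.*

*Proof.* Construct $\widetilde W$ as in Theorem 1, now with $\alpha=\eta/4$. Given a set of columns, we can sum every row of $\widetilde W$ over that set. This takes $O(L^{1+3\alpha}\log L)$ operations, plus a constant number for each stored correction in those columns.

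We use the bit tests of Cormode and Muthukrishnan (2005). Assign the columns independently and uniformly to $\lceil6L^{1-\eta}\rceil$ groups. For each group and each binary digit of the column index, sum every row separately over the columns with digit $0$ and those with digit $1$. Choosing the heavier side of every digit gives one candidate column for each row and group.

Suppose $A_{ij}\ge L^{\eta-1}$. Since $L^{-\delta}\le1/2$, the entry $\widetilde W_{ij}$ is at least an $L^{\eta-1}/3$ fraction of its row sum. The expected weight of the other columns in its group is thus at most $\widetilde W_{ij}/2$. By Markov's inequality, with probability at least $1/2$ column $j$ outweighs them all together, and it is then the candidate.

Repeat $\lceil4\log_2L\rceil$ times and let $H_i$ collect the candidates of row $i$. Some required entry is missed with probability at most $L^{-2}$. Beyond constructing $\widetilde W$, the expected cost is $(L^{2-\eta/4}+L^{2-3\tau})\log^{O(1)}L$. This proves part 1.

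For part 2, let $Z_i=\sum_jW_{ij}$ and $\varepsilon=L^{2\eta-1/2}$. Sum the true weights and weighted values over $H_i$ directly. Estimate the remaining sums by sampling $j$ uniformly and using the weight $LW_{ij}\mathbf 1[j\notin H_i]$. This weight is at most $L^\eta Z_i$.

By Hoeffding's inequality, $O(L^{2\eta}\varepsilon^{-2}\log L)=O(L^{1-2\eta}\log L)$ samples per row suffice for the following, except with probability $L^{-2}$. Every denominator has error at most $\varepsilon Z_i/4$, and every numerator coordinate has error at most $\varepsilon Z_iV/4$. Each ratio then has error at most $(\varepsilon V/2)/(1-\varepsilon/4)\le\varepsilon V$. This step costs $O(dL^{2-\eta}\log L)$. ∎

### 4.2 Unidirectional Models

During generation, new tokens depend on earlier outputs and hence on the algorithm's randomness. A guarantee for each fixed input is then insufficient. The next theorem holds for all inputs at once.

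**Theorem 4.** *Let $\beta,\delta$ be as in Theorem 1, and let $d\le L^{\delta/2}$. Consider $\beta$-bounded inputs with $c_t=0$ for $t<0$, for which the tables and the scales $Q$ of Section 3.1 are given before the first token. With probability at least $1-1/L$, a random initialization yields a deterministic algorithm that does the following on every such input. It outputs $\mathbf x_i^{\rm out}$ with entrywise error $L^{-\delta}$ before reading token $i+1$, and it uses $O(dL^{2-\delta})$ operations in total.*

*Proof.* We combine independent copies with a net, a standard method for adaptive queries (see Cherapanamjeri and Nelson, 2020).

Round each coordinate of each unit vector to a multiple of $L^{-2}$, and normalize. The results lie in a fixed set $\mathcal N$ of size $\exp(O(d\log L))$. Each vector moves by at most $1/L$, so each weight changes by a factor $1+O(L^{-1}\log L)$.

Take $\alpha=1/20$ and draw $H=\lceil L^{2\alpha}\rceil$ independent sieves. For a fixed pair, their collision counts are independent, lie in $[0,L^\alpha]$, and have mean at most $L^{-3\tau}$. By the Chernoff bound, their average exceeds $2L^{-3\tau}$ with probability at most

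$$\exp(-HL^{-3\tau-\alpha}/3)\le\exp(-L^\delta).$$

Since $d\log L=o(L^\delta)$, a union bound gives, with probability at least $1-1/L$, both of the following for all pairs in $\mathcal N^2$:

- In every sieve, the pair either collides or has relative error at most $L^{-\delta}/10$.
- Its collision count, averaged over the sieves, is at most $2L^{-3\tau}$.

Fix such an outcome. Suppose at most $L$ vectors $\mathbf y$ are stored in the buckets of all sieves. For any $\mathbf x\in\mathcal N$, some sieve has at most $2L^{1-3\tau}$ collisions between $\mathbf x$ and the stored vectors. We find it by adding bucket sizes, and we list collisions in that sieve only.

Let $\boldsymbol\psi^*(\mathbf y)$ concatenate the features of $\mathbf y$ from all sieves. Let $\boldsymbol\phi^*(\mathbf x)$ contain the features of $\mathbf x$ in the block of the chosen sieve and zeros elsewhere. These vectors have dimension at most $2L^{3\alpha}$, and their inner product is $\widehat K$ for the chosen sieve.

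Store the vectors $\mathbf a_t$ and $\mathbf b_t$, for $0\le t<L$, at the start. At step $i$, store $\mathbf k_i$ and perform three searches: $\mathbf q_i$ against the stored keys, $\mathbf q'_i$ against the $\mathbf a_t$, and $\mathbf k'_i$ against the $\mathbf b_t$. Save each collision of the third kind for row $i+t$. All exceptional pairs in row $i$ are then known at step $i$. There are at most $6L^{2-3\tau}$ of them in total.

It remains to evaluate Equation 9, with the starred features, online. The second and third brackets form a causal convolution whose filter is known in advance. We use dyadic blocking (Fischer and Stockmeyer, 1974). Whenever the left half of a dyadic interval is complete, add its contribution to the right half by one FFT. Add the term $j=i$ directly. This counts each pair $j\le i$ once and costs $O(L\log^2L)$ per convolution.

There are $O(dL^{9\alpha})$ convolutions, with total cost $O(dL^{1.45}\log^2L)$. Processing the vectors and choosing sieves costs $O(dL^{1+3\alpha})$. Each exceptional pair is corrected in $O(d+L^\tau)$ operations. The relative error, including the rounding to $\mathcal N$, is at most $L^{-\delta}$. ∎

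## 5 Conclusions

Under a logarithmic norm bound, softmax attention with additive relative position encoding or a fast mask can be approximated in $O(dL^{2-\Omega(1)})$ operations. The main step is an approximation of the kernel that is accurate on every entry, obtained by hashing the errors of a sketch. Its features have both signs, but the resulting weights are nonnegative and normalized, which was the purpose of the positivity requirement in PermuteFormer.

We have not treated logits $\mathbf q_i^\top\mathbf P_{i-j}\mathbf k_j$ with an arbitrary bounded matrix for each offset, or output errors below $L^{-1/2}$. We leave both open in high dimension.

## Ethical Considerations

This work is theoretical and uses no data or trained models. Its asymptotic bounds do not establish savings at current sequence lengths.

## A Proof of Proposition 1

We first record consequences of Equations 4 and 5. We have $\omega\ge1$, $2^J=O(\beta\omega/\alpha)$ and $J=O(\omega)$, with absolute constants. Hence

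$$\delta=\frac{\tau}{40\omega}=\Omega\!\Big(\frac{\alpha^2}{\beta\omega^3}\Big),\qquad \tau\le\frac{\alpha}{100}.$$

For large $L$,

$$\frac{\kappa}{4\beta}\le R\le1,\qquad 2^{-J}\le\frac R8,\qquad 7J2^Js\le\frac\alpha4\ln L.\tag{10}$$

Also $\ln(12/R)\le\ln(3840\,\omega\beta/\alpha)\le9\omega$. Thus $(12/R)^{2n}=O(L^{36\omega\delta})=O(L^{0.9\tau})$. Since $\lambda\le L^{\tau/40}$, for large $L$ we get

$$nN+1\le L^\tau.\tag{11}$$

**Lemma A.1.** *On a regular pair, $I_{J,\xi}=\mathbf 1[h_J=\xi]$ for every $\xi\in V_J$. As multilinear polynomials in the $z_\sigma$, all the $I_{J,\xi}$ use monomials from one family of size at most $L^{\alpha/4}$.*

*Proof.* On a regular pair,

$$|h_\ell-h_{\ell-1}|\le2^{-\ell}+2^{-(\ell-1)}=3\cdot2^{-\ell}.$$

This includes $\ell=1$, because $|h_0-u|\le1$. So $h_\ell\in V_\ell(h_{\ell-1})$.

By induction, only $\xi'=h_{\ell-1}$ can contribute to Equation 6. If $\xi$ lies in its window, the contribution is $\mathbf 1[h_\ell=\xi]$. Otherwise the sum is zero and $h_\ell\ne\xi$. This proves the first claim.

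A window at level $\ell$ has at most $3\cdot2^\ell s+1$ points. Hence $I_{J,\xi}$ has degree at most $D=3\cdot2^\ell s$ in the $4^\ell s$ variables of that level. With $x=2^{-\ell}$, the number of multilinear monomials of such degree is

$$\sum_{\nu\le D}\binom{4^\ell s}{\nu}\le x^{-D}(1+x)^{4^\ell s}\le\exp\!\big((3\ell\ln2+1)2^\ell s\big).$$

The product over all levels is at most $\exp(7J2^Js)$. Equation 10 bounds this by $L^{\alpha/4}$. ∎

**Lemma A.2.** *If $u,\xi\in[-1,1]$ and $|u-\xi|\le R/8$, then*

$$\Big|\sum_{\nu=0}^n\gamma_\nu(\xi)u^\nu-G(u)\Big|\le2^{-n}G(u),\qquad \sum_{\nu=0}^n|\gamma_\nu(\xi)|\le2(6/R)^nG(u).$$

*Proof.* On the strip $|\operatorname{Im}\zeta|\le1$, the derivative of $\sin(\pi\zeta/2)$ has modulus at most $\frac\pi2\cosh\frac\pi2<4$. Therefore, on the circle $|\zeta-\xi|=R$,

$$|G(\zeta)|\le e^{4BR/p}G(\xi)=e^nG(\xi).$$

On the real line the same derivative has modulus at most $\pi/2$, so $G(\xi)\le e^{\pi n/64}G(u)$.

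Write $G(\zeta)=\sum_\nu g_\nu(\zeta-\xi)^\nu$. Since $e^{1+\pi/64}<3$, Cauchy's estimate gives

$$|g_\nu|\le3^nR^{-\nu}G(u).$$

The terms of degree above $n$ therefore contribute at most $3^n\sum_{\nu>n}8^{-\nu}G(u)\le2^{-n}G(u)$ at $\zeta=u$.

The absolute values of the coefficients of $(\zeta-\xi)^\nu$ sum to at most $2^\nu$. Hence

$$\sum_\nu|\gamma_\nu(\xi)|\le3^n\sum_{\nu\le n}(2/R)^\nu G(u)\le2(6/R)^nG(u).$$

This proves both bounds. ∎

**Lemma A.3.** *Given any level bits for which a pair is not regular, it fails to collide with probability at most $e^{-\lambda}$. Over all the randomness, every pair satisfies $\mathbb EC\le4J\lambda e^{-s/4}$.*

*Proof.* Fix $(\ell,\varsigma)$ and write $r=r_\ell$ and $\theta=\theta_\ell$. By Equation 8, given the level bits, one hash pair collides with probability $2^{-r}(1+\Delta)^r$.

If the pair is not regular, then $\Delta>\theta$ for some $(\ell,\varsigma)$. All $T_\ell$ hash pairs of that type miss it with probability at most

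$$\exp\!\big(-T_\ell2^{-r}(1+\theta)^r\big)\le e^{-\lambda}.$$

For the second claim, $h_\ell$ is the mean of $4^\ell s$ independent signs with expectation $u$. Since $1+\Delta\ge0$, Hoeffding's lemma gives

$$\mathbb E(1+\Delta)^r\le\mathbb Ee^{r\Delta}\le\exp\!\Big(\frac{r^2}{8\cdot4^\ell s}\Big)=e^{s/8}.$$

Since $\theta\le1/4$, we have $\ln(1+\theta)\ge7\theta/8$. Also $r\theta=s/2$ and $T_\ell\le2\lambda(2/(1+\theta))^r$. The expected number of collisions of this type is thus at most

$$2\lambda(1+\theta)^{-r}e^{s/8}\le2\lambda e^{-7s/16+s/8}\le2\lambda e^{-s/4}.$$

There are $2J$ types. ∎

*Proof of Proposition 1.*

**Property 1.** Condition on the level bits. If the pair is not regular, Lemma A.3 applies. Suppose it is regular. The bits defining the $U_\nu$ are independent of the level bits, and $\mathbb EU_\nu=u^\nu$. By Hoeffding's inequality and the choice of $N$,

$$|U_\nu-u^\nu|\le(R/12)^n\quad\text{for all }\nu\le n,$$

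except with probability $2ne^{-2\lambda}\le e^{-\lambda}$.

By Lemma A.1, only $\xi=h_J$ contributes to Equation 7. By regularity and Equation 10, $|u-\xi|\le R/8$. Lemma A.2 then gives

$$\Big|\sum_\nu\gamma_\nu(\xi)U_\nu-G(u)\Big|\le3\cdot2^{-n}G(u).$$

Raising to the constant power $p$ gives relative error $O(2^{-n})=O(L^{-2\delta\ln2})$. This is at most $L^{-\delta}/10$ for large $L$, because $2\ln2>1$.

**Property 2.** Lemma A.3 gives $\mathbb EC=O(L^{\delta-4\tau})$. Since $\delta\le\tau/40$, this is at most $L^{-3\tau}$ for large $L$.

**Property 3.** From the two records, compute the $h_\ell$ and run the recursion in Equation 6. All grids and degrees have size $O(\log L)$, so this takes $\log^{O(1)}L$ operations. Compute all $U_\nu$ by running products in $O(nN)$ operations, and then evaluate Equation 7. By Equation 11, the total is $O(L^\tau)$. The result equals $\boldsymbol\phi(\mathbf x)^\top\boldsymbol\psi(\mathbf y)$ whether or not the pair is regular, because both expressions evaluate the same polynomial at the same signs.

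**Size.** The sums inside the parentheses in Equation 7 use a common family of $nN+1$ monomials. By Lemma A.1 and Equation 11,

$$m\le L^{\alpha/4}(nN+1)^p\le L^{\alpha/4+\tau p}=L^{\alpha/2}.$$

The Taylor coefficients take $\log^{O(1)}L$ operations by power series arithmetic. Expanding Equations 6 and 7 then gives all $w_E$ in $L^{\alpha/2}\log^{O(1)}L$ operations. Each feature involves $O(\log L)$ sign bits.

By Equation 10, each hash function has at most $2^{2^Js}\le L^{\alpha/28}$ values and uses $O(\log L)$ sign bits. There are at most $4J\lambda L^{\alpha/28}\le L^{\alpha/2}$ hash pairs. Drawing or evaluating a sign bit costs $O(d)$. Hence drawing the sieve and processing one vector each take $O(dL^\alpha)$ operations. ∎
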